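# The Expected Loss of Langevin Dynamics Is Stable in the Noise but Not in the Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

On a positive definite quadratic, Langevin dynamics (LD) with preconditioner $G$ and noise covariance $\Sigma$ settles at the expected loss $\mathrm{Tr}(\Sigma G)/4$, whatever the curvature. Two runs can therefore be compared without knowing the objective. We ask what remains of this comparison when the objective is only known to be convex. For runs that share a preconditioner, we show that the two expected losses lie in a hexagon determined by two traces and a quantum fidelity. When the noise has high effective rank, every point of the hexagon is nearly attained. It follows that the loss is stable under perturbations of the noise and increases with the learning rate, although adding noise can lower it. No such stability holds for the preconditioner. In dimension $n$, changing $G$ by a factor $1+O(1/\log n)$ can move the expected loss across almost its entire range.

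## Introduction

Langevin dynamics serves both as a sampling method (Welling and Teh 2011) and as a model of stochastic gradient descent (SGD). In the second role, the noise is anisotropic (Zhu et al. 2019) and the preconditioner is rarely tuned to it. The process is then irreversible, and its steady state generally has no closed form.

Bar et al. (2024) analyzed this process on quadratic objectives. For a positive definite (PD) Hessian, they found that the expected loss tends to $\mathrm{Tr}(\Sigma G)/4$. They used this formula to order SGD-like and Adam-like preconditioners. They also showed that the choice $\Sigma G=\sigma^2I$ turns the loss into a measurement of the Hessian rank.

Since the objective does not appear in the formula, it is natural to look for such a law beyond quadratics. In this paper we ask: *if two runs are performed on the same unknown convex objective, which pairs of expected losses can they produce?*

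We first treat runs that differ in their noise or learning rate. The quadratic formula gives the midpoint of the possible differences between their losses. The deviation from it is governed by the fidelity of the two preconditioned covariances, a quantity from quantum information. Our bound requires no smoothness, does not depend on the dimension, and is asymptotically attained. For isotropic noise, it reduces to the optimal varentropy inequality for log-concave measures.

We then vary the preconditioner. Multiplying the learning rate of half of the coordinates by $1+\varepsilon$ changes the loss on a PD quadratic by at most that factor. For general convex objectives in high dimension, we show that the same change can leave the two losses essentially unrelated.

## Preconditioned Langevin Dynamics

A *setting* is a pair of $n\times n$ matrices $G\succ0$ and $\Sigma\succeq0$. It defines the process

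$$d\theta_t=-G\nabla f(\theta_t)\,dt+G\Sigma^{1/2}\,dW_t,\tag{1}$$

where $W$ is a standard Brownian motion. We write $T=\Sigma G$ and $\tau=\mathrm{Tr}\,T$.

We call $f:\mathbb R^n\to\mathbb R$ *confining* if it is convex and tends to infinity at infinity. Let $\mathcal F$ be the set of confining $f$ with $\min f=0$. Where $f$ is not differentiable, $\nabla f$ stands for a subgradient. Equation (1) then has a unique strong solution (Cépa 1998).

A *steady state* is an invariant law $\pi$ with finite second moment, and the *expected loss* is

$$\mathcal E_f(G,\Sigma)=\int f\,d\pi .$$

We show in the appendix that a steady state exists, that $\mathcal E_f$ does not depend on its choice, and that

$$0\le\mathcal E_f(G,\Sigma)\le\tau/2\qquad(f\in\mathcal F).\tag{2}$$

Quadratics sit at the center of this interval.

Two changes of setting preserve both $T$ and $\mathcal E_f$:

- The settings $(sG,\Sigma)$ and $(G,s\Sigma)$ differ only by a rescaling of time. The scalar $s$ plays the role of the learning rate.
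- If $T=\sigma^2I$ with $\sigma>0$, we call the setting *matched*. The Gibbs density proportional to $e^{-2f/\sigma^2}$ is then a steady state, so $G$ may be changed freely with $T$ held fixed.

We call two settings *aligned* if their preconditioners are proportional, or if one of the settings is matched. By the two observations above, aligned settings can be given a common preconditioner.

## Comparing Expected Losses

In this section we compare the losses $\mathcal E_i=\mathcal E_f(G_i,\Sigma_i)$ of two settings on one objective. All proofs are in the appendix. Define

$$\varphi=\sum_{j=1}^n\sqrt{\lambda_j\{T_1T_2\}},\qquad d=\frac14\sqrt{(\tau_1+\tau_2)^2-4\varphi^2}.$$

For a common preconditioner $G$, the number $\varphi$ is the unnormalized root fidelity of the matrices $G^{1/2}\Sigma_iG^{1/2}$. Let

$$\mathcal H=\Big\{(u_1,u_2):\ 0\le u_i\le\frac{\tau_i}2,\quad\Big|u_1-u_2-\frac{\tau_1-\tau_2}4\Big|\le d\Big\}.$$

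This is the rectangle allowed by (2), with two opposite corners cut off.

**Theorem 1 (Possible pairs of losses).** *For aligned settings and every $f\in\mathcal F$, we have $(\mathcal E_1,\mathcal E_2)\in\mathcal H$.*

Neither steady state is known explicitly. The proof gets around this by driving the two processes with one Brownian motion while running them at different speeds. At equal speeds, convexity only says that the drift does not separate them. At unequal speeds, the same computation retains the difference of their losses.

The converse involves the effective rank

$$r=\min\Big\{\frac{\tau_1^2}{\mathrm{Tr}(T_1^2)},\ \frac{\tau_2^2}{\mathrm{Tr}(T_2^2)},\ \frac{\varphi^2}{\mathrm{Tr}(T_1T_2)}\Big\},$$

which is of order $n$ when $T_1$ and $T_2$ have bounded eigenvalue ratios.

**Theorem 2 (The hexagon is filled).** *Let $\Sigma_1,\Sigma_2\succ0$. Suppose that the settings are aligned, or that $G_1,G_2,\Sigma_1,\Sigma_2$ commute. For every $(u_1,u_2)\in\mathcal H$, there is $f\in\mathcal F$ with*

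$$|\mathcal E_i-u_i|\le2(\tau_1+\tau_2)\,r^{-1/4},\qquad i=1,2.$$

Thus, for aligned settings of high effective rank, the three numbers $\tau_1,\tau_2,\varphi$ contain everything that convexity says about the two losses.

### Changing the Noise and the Learning Rate

Theorem 1 shows that the loss is Lipschitz in the noise, uniformly over objectives and dimensions.

**Corollary 1 (Stability in the noise).** *If $\Sigma_1\preceq\Sigma_2\preceq(1+\varepsilon)\Sigma_1$, then for every $G$ and every $f\in\mathcal F$,*

$$|\mathcal E_f(G,\Sigma_2)-\mathcal E_f(G,\Sigma_1)|\le\frac\varepsilon2\,\mathrm{Tr}(\Sigma_1G).$$

When $T_1$ and $T_2$ are proportional, $\varphi^2=\tau_1\tau_2$ and $d=|\tau_1-\tau_2|/4$. The theorem then also determines the sign of the change.

**Corollary 2 (Monotonicity in the learning rate).** *For $s>s'>0$ and every $f\in\mathcal F$,*

$$0\le\mathcal E_f(sG,\Sigma)-\mathcal E_f(s'G,\Sigma)\le\frac{s-s'}2\,\mathrm{Tr}(\Sigma G).$$

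For $G=I$ and $\Sigma=2I$, the steady state is proportional to $e^{-f/s}$, and the derivative of the loss in $s$ is $\mathrm{Var}(f)/s^2$. Corollary 2 then gives $\mathrm{Var}(f)\le ns^2$, the sharp varentropy bound of Nguyen (2014) and Wang (2014). It extends that bound, in its heat capacity form, to irreversible dynamics.

### SGD-like and Adam-like Preconditioners

One might expect monotonicity whenever one noise dominates the other. Theorem 2 shows instead that proportionality is necessary. To *replicate* a setting $k$ times is to replace each matrix by $k$ diagonal copies of itself.

**Corollary 3 (Reversal of the order).** *Under the assumptions of Theorem 2, suppose that $T_1$ and $T_2$ are not proportional. Replicate both settings $k$ times. There are objectives in $\mathcal F$ for which, as $k\to\infty$,*

$$\mathcal E_1/k\to0,\qquad\mathcal E_2/k\to d-\frac{\tau_1-\tau_2}4>0.$$

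For example, start from $G=\Sigma=I$ and quadruple the noise variance of half of the coordinates. On a PD quadratic, the loss rises from $n/4$ to $5n/8$. On a suitable convex objective, it falls from about $(\sqrt{13}-3)n/8$ to $o(n)$.

Corollary 3 also covers the SGD-like and Adam-like choices $G_1=\eta_1I$ and $G_2=\eta_2\Sigma^{-1/2}$, for any non-scalar $\Sigma\succ0$. After replication, either loss can be an arbitrarily small fraction of the other, however $\eta_1$ and $\eta_2$ were chosen.

### Instability in the Preconditioner

We now ask whether Corollary 1 has a counterpart for $G$. We probe the dynamics with objectives whose directions have widely separated scales.

Fix a basis $\ell_1,\dots,\ell_n$ of $\mathbb R^n$. Let $e_1,\dots,e_n$ be its Gram–Schmidt orthonormalization for the inner product $a^\top Gb$, and set

$$t_j=e_j^\top G\Sigma G\,e_j .\tag{3}$$

These numbers sum to $\tau$. In a matched setting they all equal $\sigma^2$, which is the equal sharing behind the rank formula of Bar et al. (2024). A convex objective can weight them individually.

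**Proposition 1 (Multiscale objectives).** *Let $R_1,\dots,R_n\ge0$ and*

$$f_K(\theta)=\sum_{j=1}^n\big(K^{n-j}|\ell_j^\top\theta|-R_j\big)_+ .$$

*For every setting,*

$$\lim_{K\to\infty}\mathcal E_{f_K}(G,\Sigma)=\sum_{j:\,t_j>0}\frac{t_j}2\cdot\frac{t_j}{t_j+2R_j}.$$

In high dimension, a small change of inner product can move almost all of the mass in (3) from the even indices to the odd ones. This gives our second main result.

**Theorem 3 (Nearby preconditioners give unrelated losses).** *Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $G_1^{-1}G_2$. Suppose that for some $2\le m\le n/2$,*

$$\lambda_m\ge e^{40/\ln m}\,\lambda_{n+1-m}.$$

*Then there is a rank-one covariance $\Sigma$ with the following property. For the settings $(G_1,\Sigma)$ and $(G_2,\Sigma)$, and for every $(u_1,u_2)\in[0,\tau_1/2]\times[0,\tau_2/2]$, some $f\in\mathcal F$ satisfies*

$$|\mathcal E_i-u_i|\le C\tau_i/\sqrt m,\qquad i=1,2,$$

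*where $C$ is an absolute constant.*

For instance, let $G_1=I$, and let $G_2$ be diagonal with half of its entries equal to $1$ and half equal to $1+\varepsilon$. The hypothesis holds with $m=n/2$ and some $\varepsilon=O(1/\log n)$. The loss can then be nearly $0$ under one preconditioner and nearly maximal under the other.

**Remark 1.** These effects do not rely on degenerate noise or on kinks. By Theorem 1, adding a small multiple of $I$ to $\Sigma$ changes the losses by an amount that is small uniformly in $f$. Our objectives are also Lipschitz. By Lemma 3 below, mollifying them and adding a small quadratic changes the losses arbitrarily little. They can therefore be taken smooth and strongly convex.

## Application to Hessian Rank Estimation

The estimator of Bar et al. (2024) reports $\hat r=4\mathcal E_f/\sigma^2$ and requires $\Sigma=\sigma^2G^{-1}$. Suppose that an additional noise source spoils this relation, so that only

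$$\sigma^2G^{-1}\preceq\Sigma\preceq(1+\varepsilon)\sigma^2G^{-1}\tag{4}$$

is known. To allow flat directions, let $f(\theta)=\tilde f(P\theta)$, where $P$ maps $\mathbb R^n$ onto $\mathbb R^k$ and $\tilde f$ is confining with minimum zero.

The process $P\theta_t$ is again of the form (1), with $G'=PGP^\top$ and $G'\Sigma'G'=PG\Sigma GP^\top$. We compute $\hat r$ in its steady state. The setting $(G',\Sigma')$ inherits (4), so Corollary 1 in dimension $k$ gives

$$|\hat r-\hat r_0|\le2\varepsilon k .$$

Here $\hat r_0$ is the output under exactly matched noise. It does not depend on $G$, and it equals $k$ when $\tilde f$ is quadratic. The bias caused by the mismatch is thus controlled independently of the number of parameters and of the higher-order terms of $f$. In particular, the instability of Theorem 3 cannot occur near a matched setting.

## Related Work

The quadratic theory is due to Bar et al. (2024), following the short-time analysis of Zhu et al. (2019). For convex objectives, the bound (2) is the stationary form of known time-averaged estimates (Mertikopoulos and Staudigl 2018; Maulen-Soto, Fadili, and Attouch 2022). It also follows from the first fluctuation–dissipation relation of Yaida (2019). These results concern one run at a time and give the rectangle containing $\mathcal H$.

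The closest sharp comparison of two runs that we know is the varentropy inequality (Nguyen 2014; Wang 2014; Fradelizi, Madiman, and Wang 2016). It gives the case of Theorem 1 in which both settings are matched. Away from equilibrium, heating is known to lower the energy in some models (Zia, Praestgaard, and Mouritsen 2002). Liu, Chetrite, and Barato (2026) bound the thermal response in terms of the energy variance and the Fisher information of the steady state. Our bound needs convexity, but involves only $G$ and $\Sigma$.

Several of our tools are borrowed. Comparing diffusions at different speeds underlies the space-time Wasserstein estimates of Kuwada (2015). The variational formula for fidelity is due to Uhlmann (1976); see also Bhatia, Jain, and Lim (2019). The basis used for Theorem 2 is the optimal measurement of Fuchs and Caves (1995). Lemma 4 is an explicit instance of a classical phenomenon, which appears as the logarithmic growth of triangular truncation (Kwapień and Pełczyński 1970) and in the similarity theory of nests (Larson 1985). We are not aware of earlier uses of fidelity or of triangular truncation to describe the loss of LD.

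## Conclusions

We determined which pairs of expected losses two aligned runs can produce on a convex objective, up to an error that vanishes as the effective rank grows. The loss is uniformly stable in the noise and monotone in the learning rate. It has no dimension-free modulus of continuity in the preconditioner.

All of our results concern convex objectives and continuous time, and the extremal objectives are tailored to the settings being compared. We have not determined the exact range for every non-aligned pair. We also do not know whether changes of $G$ much smaller than $1/\log n$ are always harmless.

## A. Proofs

We write $\pi f=\int f\,d\pi$. The substitution $x=G^{-1/2}\theta$ turns $(G,\Sigma)$ into $(I,Q)$, where $Q=G^{1/2}\Sigma G^{1/2}=G^{1/2}TG^{-1/2}$. Aligned settings may therefore be taken to be $(I,Q_1)$ and $(I,Q_2)$, without changing $\tau_i$, $\varphi$ or $r$. The lemmas used below are proved in Appendix B.

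### A.1 Proof of Theorem 1

Let $\pi_i$ be any steady states of the two settings, and put $\Delta=\pi_1f-\pi_2f$. Lemma 1 gives $0\le\pi_if\le\tau_i/2$. Lemma 2 with $f_1=f_2=f$ gives

$$a(\tau_1-2\Delta)+(\tau_2+2\Delta)\ge2\sqrt a\,\varphi\qquad\text{for all }a>0.$$

Letting $a\to0$ and $a\to\infty$ shows that both brackets are nonnegative. Dividing by $\sqrt a$ and taking the infimum over $a$ yields

$$(\tau_1-2\Delta)(\tau_2+2\Delta)\ge\varphi^2.\tag{5}$$

The left side equals $\frac14(\tau_1+\tau_2)^2-4\big(\Delta-\frac{\tau_1-\tau_2}4\big)^2$. Hence (5) is equivalent to $|\Delta-\frac{\tau_1-\tau_2}4|\le d$.

For identical settings $d=0$, so $\mathcal E_f$ does not depend on the choice of steady state. ∎

### A.2 Proof of Theorem 2

**Coordinates.** In the aligned case, let

$$M=Q_1^{-1/2}\big(Q_1^{1/2}Q_2Q_1^{1/2}\big)^{1/2}Q_1^{-1/2}.\tag{6}$$

Then $M\succ0$ and $Q_2=MQ_1M$. Since $Q_1Q_2=(Q_1M)^2$, we have $\varphi=\mathrm{Tr}(Q_1M)$. We work in an orthonormal eigenbasis of $M$. In the commuting case, we work in a common orthonormal eigenbasis of the four matrices.

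In both cases the preconditioners are diagonal, and the two noises have the same correlation matrix $(\rho_{jk})$. Put $p_j=(T_1)_{jj}$, $q_j=(T_2)_{jj}$ and $z_j=\sqrt{p_jq_j}$. The sums of the vectors $p,q,z$ are $\tau_1,\tau_2,\varphi$, respectively. The quadratic form $\sum_{j,k}\rho_{jk}^2\mu_j\mu_k$ takes the values $\mathrm{Tr}(T_1^2)$, $\mathrm{Tr}(T_2^2)$, $\mathrm{Tr}(T_1T_2)$ on them. Therefore

$$\sum_{j,k}\rho_{jk}^2\mu_j\mu_k\le\frac1r\Big(\sum_j\mu_j\Big)^2\quad\text{whenever $\mu$ is a multiple of $p$, $q$ or $z$.}\tag{7}$$

**The objective.** Let $\Delta=u_1-u_2$ and $\bar\tau=\tau_1+\tau_2$. Since $(u_1,u_2)\in\mathcal H$, inequality (5) holds. Its two factors are positive and sum to $\bar\tau$. Hence there is $c>0$ with

$$c\varphi\le\tau_2+2\Delta\le\bar\tau,\qquad\varphi/c\le\tau_1-2\Delta\le\bar\tau .\tag{8}$$

Define $f=\max\{0,h_1,h_2\}$, where

$$h_1(x)=u_1-\frac{\tau_1}2+\sum_j|x_j|,\qquad h_2(x)=u_2-\frac{\tau_2}2+c\sum_j\sqrt{q_j/p_j}\;|x_j|.$$

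Since $u_i\le\tau_i/2$, we have $f(0)=0$, so $f\in\mathcal F$. Let $\nu_i$ be the steady state of setting $i$ on the objective $h_i$. We show that $f$ is close to $h_i$ under $\nu_i$.

**Means.** On $h_i$, each coordinate is an autonomous one-dimensional diffusion with a Laplace steady state. The variable $|x_j|$ is exponential, with mean $p_j/2$ under $\nu_1$ and mean $z_j/(2c)$ under $\nu_2$. Thus $\nu_ih_i=u_i$, and (8) gives

$$\nu_1h_2=u_2-\frac{\tau_2}2+\frac{c\varphi}2\le u_1,\qquad\nu_2h_1=u_1-\frac{\tau_1}2+\frac{\varphi}{2c}\le u_2 .$$

**Variances.** Start the process on $h_i$ at zero. By symmetry and strong uniqueness, $|x_j(t)|$ is an even functional of the scalar Brownian motion driving coordinate $j$. Its Wiener chaos expansion therefore has only even orders. The Brownian motions of coordinates $j$ and $k$ have correlation $\rho_{jk}$, so order $l$ enters their covariance with the factor $\rho_{jk}^l$. By Cauchy–Schwarz,

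$$\mathrm{Cov}\big(|x_j(t)|,|x_k(t)|\big)\le\rho_{jk}^2\;\mathrm{sd}\big(|x_j(t)|\big)\,\mathrm{sd}\big(|x_k(t)|\big).$$

The process has nondegenerate noise and a bounded confining drift, so it converges to $\nu_i$ together with its second moments. The inequality thus holds under $\nu_i$.

The standard deviation of an exponential variable equals its mean. Under $\nu_1$, the summands of $h_1$ and $h_2$ have mean vectors $p/2$ and $cz/2$. Under $\nu_2$, they have mean vectors $z/(2c)$ and $q/2$. By (7) and (8), both $h_1$ and $h_2$ have standard deviation at most $\bar\tau/(2\sqrt r)$ under both laws.

**Conclusion.** A random variable $Z$ with $\mathbb EZ\le0$ satisfies $\mathbb EZ_+\le\mathrm{sd}(Z)/2$. Since

$$0\le f-h_1\le(-h_1)_++(h_2-h_1)_+,$$

we obtain $\nu_1(f-h_1)\le\bar\tau/\sqrt r$. In the same way, $\nu_2(f-h_2)\le\bar\tau/\sqrt r$. Lemma 3 and $r\ge1$ now give

$$|\mathcal E_i-u_i|\le\bar\tau r^{-1/2}+\bar\tau r^{-1/4}\le2\bar\tau r^{-1/4}.\qquad∎$$

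### A.3 Proof of Corollary 1

Assume first that $\Sigma_1\succ0$. Then $Q_1^2\preceq Q_1^{1/2}Q_2Q_1^{1/2}\preceq(1+\varepsilon)Q_1^2$. The square root is operator monotone, so the matrix in (6) satisfies $I\preceq M\preceq\sqrt{1+\varepsilon}\,I$. Hence

$$\tau_1+\tau_2\pm2\varphi=\mathrm{Tr}\big(Q_1(M\pm I)^2\big)\le\tau_1\big(\sqrt{1+\varepsilon}\pm1\big)^2 .$$

Multiplying the two bounds gives $d\le\varepsilon\tau_1/4$. For singular $\Sigma_1$, apply this to $\Sigma_i+\delta I$ and let $\delta\to0$. Since $|\tau_1-\tau_2|\le\varepsilon\tau_1$, Theorem 1 completes the proof. ∎

### A.4 Proof of Corollary 3

In the coordinates of A.2, the vectors $p$ and $q$ are proportional only if $T_1$ and $T_2$ are. Cauchy–Schwarz therefore gives $\varphi^2<\tau_1\tau_2$. It follows that $\delta=d-(\tau_1-\tau_2)/4$ lies in $(0,\tau_2/2]$, and that $(0,\delta)\in\mathcal H$.

Replication multiplies $\tau_i$, $\varphi$, $d$ and $r$ by $k$. By Theorem 2, the point $(0,k\delta)$ is attained up to an error $O(k^{3/4})$. ∎

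### A.5 Proof of Proposition 1

In the coordinates $y_j=e_j^\top\theta$, the preconditioner is $I$ and the noise in $y_j$ has variance rate $t_j$. Write $\ell_j=\sum_{i\le j}c_{ji}e_i$ with $c_{jj}>0$, and set $\zeta_j=K^{n-j}c_{jj}y_j$. Then

$$K^{n-j}\ell_j^\top\theta=\zeta_j+\sum_{i<j}K^{i-j}\frac{c_{ji}}{c_{ii}}\,\zeta_i .$$

Let $f^\circ=\sum_j(|\zeta_j|-R_j)_+$. Since $\sum_j|\zeta_j|\le f^\circ+\sum_jR_j$, we have $|f_K-f^\circ|\le\delta(f^\circ+1)$ everywhere, for some $\delta=O(1/K)$. For large $K$, the function $h=(1-\delta)f^\circ-\delta$ is confining and

$$0\le f_K-h\le2\delta(f^\circ+1).$$

The coordinates are autonomous on the objective $h$. Let $\nu$ be a steady state for $h$. If $t_j>0$, then $\zeta_j$ has density proportional to $\exp\big(-(|\zeta_j|-R_j)_+/\vartheta_j\big)$ under $\nu$, where $\vartheta_j=t_j/(2-2\delta)$. Integration gives

$$\nu\big[(|\zeta_j|-R_j)_+\big]=\frac{\vartheta_j^2}{\vartheta_j+R_j}.$$

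If $t_j=0$, the coordinate follows a noiseless gradient flow, and this expectation is zero. Thus $\nu f^\circ$ and $\nu h$ both tend to the claimed limit, and $\nu(f_K-h)\to0$. Lemma 3 finishes the proof. ∎

### A.6 Proof of Theorem 3

Take $A$ and $v$ from Lemma 4, and put $\lambda=\sqrt{\lambda_m\lambda_{n+1-m}}$. The eigenvalues of $\lambda A^\top A$ lie in

$$[\lambda e^{-20/\ln m},\ \lambda e^{20/\ln m}]\subseteq[\lambda_{n+1-m},\lambda_m].$$

Choose eigenvectors $b_1,\dots,b_n$ of $G_1^{-1}G_2$ that are $G_1$-orthonormal and $G_2$-orthogonal. For each $j\le m$, the plane spanned by $b_j$ and $b_{n+1-j}$ contains a $G_1$-unit vector whose squared $G_2$-norm is the $j$th eigenvalue of $\lambda A^\top A$. These planes are mutually orthogonal in both inner products. Sending orthonormal eigenvectors of $A^\top A$ to the chosen vectors defines a linear map $J:\mathbb R^m\to\mathbb R^n$ with

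$$J^\top G_1J=I,\qquad J^\top G_2J=\lambda A^\top A .$$

Let $\ell_1,\dots,\ell_m$ be the columns of $J$, complete them to a basis, and set $\Sigma=(Jv)(Jv)^\top$. For $G_1$, the first $m$ Gram–Schmidt vectors are the columns of $J$. For $G_2$, they are the columns of $\lambda^{-1/2}JA^{-1}$, because $A$ is unit upper triangular. The numbers (3) for the two settings are therefore

$$t_j^{(1)}=v_j^2,\qquad t_j^{(2)}=\lambda(Av)_j^2\qquad(j\le m),$$

and they vanish for $j>m$.

By an arbitrarily small change, we may assume that $w_i=2u_i/\tau_i$ is positive. For $j\le m$, set

$$2R_j=\begin{cases}(1/w_1-1)\,t_j^{(1)},&j\text{ even},\\(1/w_2-1)\,t_j^{(2)},&j\text{ odd}.\end{cases}$$

Set $R_j=0$ for $j>m$, and apply Proposition 1.

The vector $t^{(1)}$ is supported on even indices, so the first limiting loss is $w_1\tau_1/2=u_1$. In the second limiting loss, each odd index contributes exactly $w_2t_j^{(2)}/2$. Each even index contributes a number in $[0,t_j^{(2)}/2]$. This limit thus differs from $u_2$ by at most

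$$\frac12\sum_{j\text{ even}}t_j^{(2)}\le\frac{C_0\tau_2}{2\sqrt m},$$

by Lemma 4. Take $f=f_K$ with $K$ large enough. ∎

## B. Auxiliary Lemmas

**Lemma 1.** *For a confining $f$, every setting has a steady state. Every steady state $\pi$ satisfies $0\le\pi f-\min f\le\tau/2$.*

*Proof.* We may assume that $G=I$ and $f(0)=\min f=0$. Convexity and confinement give $\langle\nabla f(x),x\rangle\ge f(x)\ge\alpha|x|-\beta$ for some $\alpha,\beta>0$. By Itô's formula, the drift of $|x|^4$ is at most

$$-4|x|^2(\alpha|x|-\beta)+6\tau|x|^2\le C'-|x|^2$$

for some constant $C'$. The time-averaged second moments are therefore bounded. Two solutions driven by the same noise never move apart, so the process is Feller. The Krylov–Bogoliubov argument now yields a steady state.

The drift of $|x|^2/2$ is at most $\tau/2-f(x)$. Integrating it in a steady state gives $\pi f\le\tau/2$. ∎

**Lemma 2.** *Let $f_1,f_2$ be confining, and let $\pi_i$ be a steady state of $(I,Q_i)$ on $f_i$. Suppose that $\pi_2f_1$ and $\pi_1f_2$ are finite. Then for every $a>0$,*

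$$a(\pi_1f_1-\pi_2f_1)+(\pi_2f_2-\pi_1f_2)\le\tfrac12\big(a\tau_1+\tau_2-2\sqrt a\,\varphi\big).$$

*Proof.* The number $\varphi$ is the sum of the singular values of $Q_1^{1/2}Q_2^{1/2}$. By the polar decomposition, there is an orthogonal $O$ such that $B_1=Q_1^{1/2}$ and $B_2=Q_2^{1/2}O$ satisfy $\mathrm{Tr}(B_1^\top B_2)=\varphi$. Using a single Brownian motion, solve

$$dX=-a\nabla f_1(X)\,dt+\sqrt a\,B_1\,dW,\qquad dY=-\nabla f_2(Y)\,dt+B_2\,dW,$$

with $X_0\sim\pi_1$ and $Y_0\sim\pi_2$ independent of $W$. The factor $a$ only changes the speed of $X$, so $X_t\sim\pi_1$ and $Y_t\sim\pi_2$ at all times.

The drift of $|X-Y|^2/2$ is

$$-a\langle\nabla f_1(X),X-Y\rangle-\langle\nabla f_2(Y),Y-X\rangle+\tfrac12\|\sqrt aB_1-B_2\|_F^2 .$$

By convexity, this is at most

$$-a\big(f_1(X)-f_1(Y)\big)-\big(f_2(Y)-f_2(X)\big)+\tfrac12\big(a\tau_1+\tau_2-2\sqrt a\,\varphi\big).$$

The expectation of the last expression depends only on the two marginals, so it is constant in time. The second moments are bounded, so the stochastic integral in Itô's formula is a martingale. If the constant were negative, $\mathbb E|X_t-Y_t|^2$ would eventually be negative. Hence it is nonnegative, which is the claim. ∎

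**Lemma 3.** *Fix a setting, and let $f\ge h$ be confining. Let $\pi$ and $\nu$ be steady states for $f$ and $h$, respectively, and suppose that $\epsilon=\nu(f-h)$ is finite. Then*

$$|\pi f-\nu h|\le\epsilon+\sqrt{\tau\epsilon/2}.$$

*Proof.* Put $D=\pi f-\nu h$. Apply Lemma 2 with $f_1=f$, $f_2=h$ and $\tau_1=\tau_2=\varphi=\tau$. Using $\nu f=\nu h+\epsilon$ and $\pi h\le\pi f$, we get

$$a(\tau-2D+2\epsilon)+(\tau+2D)\ge2\sqrt a\,\tau\qquad\text{for all }a>0 .$$

Optimizing over $a$ gives $(\tau-2D+2\epsilon)(\tau+2D)\ge\tau^2$. This is equivalent to $(2D-\epsilon)^2\le2\tau\epsilon+\epsilon^2$, which implies the claim. ∎

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. For every $m\ge2$, there are a real unit upper triangular $m\times m$ matrix $A$ and a nonzero $v\in\mathbb R^m$, supported on the even indices, such that*

$$\|A\|,\ \|A^{-1}\|\le e^{10/\ln m},\qquad\sum_{j\text{ even}}(Av)_j^2\le\frac{C_0}{\sqrt m}\,|Av|^2 .$$

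*Proof.* Let $N=\lceil\sqrt m/2\rceil\le\sqrt m$ and $H=\sum_{l=1}^N\frac1{2l-1}$. Then $H\ge1$ and $H\ge\frac12\ln(2N+1)\ge\frac14\ln m$. Put $c=\pi/(2H)$ and

$$P(z)=c\sum_{l=1}^N\frac{(-1)^{l-1}z^{2l-1}}{2l-1}.$$

With $\mathrm i=\sqrt{-1}$, we have $P(\mathrm i)=\mathrm i\pi/2$ and $\mathrm{Re}\,P(\mathrm ie^{\mathrm ix})=-c\,\psi(x)$, where

$$\psi(x)=\sum_{l=1}^N\frac{\sin((2l-1)x)}{2l-1}.$$

On $[0,\pi/2]$, the derivative $\psi'(x)=\sin(2Nx)/(2\sin x)$ has alternating lobes of decreasing area. Hence $0\le\psi\le\psi(\frac\pi{2N})\le\pi/2$ there, and $|\psi|\le\pi/2$ everywhere by symmetry. On the unit circle, therefore,

$$|\mathrm{Re}\,P|\le\gamma:=\frac{\pi^2}{4H}\le\min\Big\{\frac{\pi^2}4,\frac{10}{\ln m}\Big\}.$$

Let $S$ be the shift given by $(Sx)_j=x_{j+1}$ for $j<m$ and $(Sx)_m=0$. Set $A=e^{P(S)}$, which is real and unit upper triangular. The symmetric part of $P(S)$ is a Toeplitz matrix with symbol $\mathrm{Re}\,P$, so its norm is at most $\gamma$. It follows that $\|e^{sP(S)}\|\le e^{|s|\gamma}$ for all real $s$, which gives the two norm bounds.

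Now let $w_j=\mathrm i^j/\sqrt m$. The vectors $S^kw$ and $\mathrm i^kw$ differ only in their last $k$ entries, and $|S^kw-\mathrm i^kw|\le\sqrt{k/m}$. Thus

$$|(P(S)-P(\mathrm i))w|\le\frac c{\sqrt m}\sum_{l=1}^N(2l-1)^{-1/2}\le2c\sqrt{N/m}\le\pi m^{-1/4}.$$

Since $e^{P(\mathrm i)}=\mathrm i$, Duhamel's formula gives

$$|Aw-\mathrm iw|=\Big|\int_0^1e^{(1-s)P(\mathrm i)}e^{sP(S)}\big(P(S)-P(\mathrm i)\big)w\,ds\Big|\le\pi e^\gamma m^{-1/4}.$$

Take $v=\mathrm{Re}\,w$. It is supported on the even indices and satisfies $|v|^2\ge1/3$. The vector $\mathrm{Re}(\mathrm iw)$ is supported on the odd indices. Since $Av=\mathrm{Re}(Aw)$, we obtain

$$\sum_{j\text{ even}}(Av)_j^2\le\pi^2e^{2\gamma}m^{-1/2},\qquad|Av|^2\ge e^{-2\gamma}/3 .$$

As $\gamma\le\pi^2/4$, the lemma follows. ∎
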